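# CHARACTERISTIC SAMPLES OF BOUNDED CARDINALITY FOR UNAMBIGUOUS GRAMMARS OF BOUNDED TEMPLATE SIZE

Claude

*Autonomous unpublished manuscript*

### Abstract

This paper asks how many positive examples are needed to infer a grammar whose structure is bounded but whose constant strings are arbitrary. We measure a grammar by its *template size*, in which each maximal string of constants counts as one symbol. The grammars considered are *plain* elementary formal systems. They include the context-free grammars without empty and unit productions, and may also handle tuples and copy strings.

For each fixed $n$, we show that every unambiguous plain system of template size at most $n$ has a positive characteristic sample of bounded cardinality, whose total length is linear in the length of the longest constant. The inference algorithm is explicit and runs in polynomial time for fixed $n$. For the same systems we obtain a linear time equivalence test and refutable inference from complete data. The bounds and the equivalence test are not shown to be computable from $n$. If two derivations per string are allowed, then for large $n$ and at least two letters, the lengths of finite tell-tales have no recursive bound. The upper bounds rest on an extension of Ehrenfeucht's compactness theorem from word equations to formal series under nonerasing morphisms.

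## 1. Introduction

In inductive inference from positive data, a machine reads an enumeration of an unknown language and must converge to a grammar for it (Gold [7]). Angluin [2] showed that this requires every language of the class to have a *finite tell-tale*, a finite subset that is contained in no smaller language of the class. The size of tell-tales therefore limits what any machine can do with few data.

Large inferable classes are obtained by bounding the structure of a description while leaving its strings arbitrary. Wright [20] did this for unions of pattern languages, by means of finite elasticity. Shinohara [19] proved that length-bounded elementary formal systems (EFS's, for short) with at most $n$ axioms are inferable from positive data, and Mukouchi&Arikawa [15] proved that they are refutably inferable from complete data. Sato [17] explained these theorems through finite tell-tales and M-finite thickness. She also treated strongly length-bounded EFS's, and the languages built from arbitrary strings by at most $n$ operations. These results give no estimate of how many examples are needed or how long they must be.

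The usual criterion of efficiency is due to de la Higuera [9]. It asks for a polynomial time algorithm that succeeds on every sample containing a *characteristic sample* of polynomial size. Context-free grammars in general do not meet it. Known efficient algorithms for positive data assume a strong form of determinism (Yokomori [21]) or of substitutability (Clark&Eyraud [4], Yoshinaka [22], Kuriyama [12]). They do not bound the number of rules, and their classes are incomparable with ours. The closest result for bounded structure is that of Miyano et al. [14]. They proved polynomial time PAC learnability of hereditary EFS's with bounded arity and boundedly many axioms, atoms and variable occurrences. That result is approximate and uses negative examples.

In the present paper, we count each maximal constant string of a system as one symbol, and call the resulting length the *template size*. Fix a bound $n$ on it, and let $m$ denote the length of the longest constant string. For the plain EFS's defined in §3, which include context-free grammars without empty and unit productions, we prove the following.

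1. Every unambiguous system has a positive characteristic sample of $O(1)$ strings, each of length $O(m)$, for an explicit polynomial time algorithm (Theorem 4.2). The sample is read off from a set of derivation trees that does not depend on the constants.
2. Two inequivalent unambiguous systems differ on a string of length $O(m)$, and their equivalence is decidable in linear time (Corollary 3.6).
3. The class of their languages is refutably inferable from complete data. If a target outside the class has an unambiguous system of some larger fixed template size, then the strings of length $O(m)$ suffice for refutation (Theorem 4.3).
4. Over at least two letters, neither hypothesis of the first statement can be dropped. With two derivations per string and $n$ large, tell-tales have no recursive length bound. With a bound only on the number of axioms, they have no bound on cardinality (Theorems 4.4 and 4.5).

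The implied constants depend on $n$, and the proof does not compute them. The inference algorithms do not need to know them, but the equivalence test uses a finite table for each $n$. Thus we do not decide equivalence of arbitrary unambiguous context-free grammars, which to our knowledge remains open.

The main tool is Theorem 2.3. It says that whether a nonerasing morphism annihilates a given formal series is decided by finitely many word equations. We derive it from the compactness theorem conjectured by Ehrenfeucht and proved by Albert&Lawrence [1] and Guba [8]. In the theory of test sets (cf. [5], [11], [13]), two morphisms are compared on the same string. Here two images are compared as multisets, and it is not known in advance which strings should be matched. Our use of Dickson's lemma is modelled on the familiar finiteness argument for Newton polyhedra. Comparing unambiguous grammars by counting derivations is classical (cf. [16]), and choosing the most preferred consistent hypothesis is the scheme of preference-based teaching [6].

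In §2, we prove the theorem on series and deduce a general theorem on tell-tales. In §3, we apply it to EFS's. The section 4 contains the inference algorithms and the lower bounds.

## 2. Formal Series and Morphisms

In this section, languages and series are arbitrary. No grammar or computability is assumed.

### 2.1. Word Equations

All alphabets are finite, and all languages consist of nonempty strings. We write $\#S$ for the cardinality of a set $S$, and $\chi_L$ for the characteristic function of a language $L$.

A *morphism on* an alphabet $Y$ is a homomorphism $h:Y^+\to\Delta^+$, where $\Delta$ is any alphabet. Thus morphisms are always nonerasing, and every set $h^{-1}(z)$ is finite. An *equation* is a pair $(u,v)\in Y^+\times Y^+$. For a set $E$ of equations, $Sol(E)$ denotes the set of morphisms $h$ on $Y$ such that $h(u)=h(v)$ for all $(u,v)\in E$.

THEOREM 2.1 (ALBERT&LAWRENCE [1], GUBA [8]). *Every set $E$ of equations over $Y$ has a finite subset $E_0$ such that $Sol(E_0)=Sol(E)$.*

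The theorem is usually stated for all homomorphisms into one free monoid. The form above follows, because every $\Delta^+$ embeds in $\{a,b\}^+$.

The *Parikh vector* of $w\in Y^+$ lists the number of occurrences of each letter in $w$. By Dickson's lemma, every set of Parikh vectors has only finitely many minimal elements in the componentwise order.

DEFINITION 2.2. A *series* over $Y$ is a function $F:Y^+\to\mathbb Z$. Its *image* under a morphism $h:Y^+\to\Delta^+$ is the series over $\Delta$ given by

$$h(F)(z)=\sum_{w\in h^{-1}(z)}F(w).$$

### 2.2. A Compactness Theorem for Series

The condition $h(F)=0$ is not itself a system of equations. A string $w$ may be cancelled by any of infinitely many other strings, depending on $h$. The next theorem shows that only finitely many coincidences need to be examined.

THEOREM 2.3. *Let $F$ be a series over $Y$. Then there exist finitely many finite sets $E_1,\dots,E_s$ of equations $(s\ge0)$ and a finite set $W\subseteq Y^+$ such that the following hold for every morphism $h$ on $Y$:*

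(i) *$h(F)=0$ if and only if $h\in Sol(E_1)\cup\dots\cup Sol(E_s)$.*

(ii) *If $z$ is any shortest string with $h(F)(z)\ne0$, then $z=h(w)$ for some $w\in W$ such that $F(w)\cdot h(F)(z)>0$.*

PROOF. Let $E$ be a finite set of equations with $Sol(E)\neq\emptyset$. Write $u\sim_E v$ if $g(u)=g(v)$ for all $g\in Sol(E)$. Each class of this equivalence relation lies in a set $g^{-1}(z)$ for a solution $g$, and so is finite. For a class $C$, put

$$F[C]=\sum_{w\in C}F(w).$$

Let $P_E$ be the union of the classes $C$ with $F[C]\ne0$. Let $M_E$ be the set of all strings in $P_E$ whose Parikh vectors are minimal among those of $P_E$. By Dickson's lemma, $M_E$ is finite.

We define a tree whose nodes are such sets $E$. The root is the empty set. The children of $E$ are the sets

$$E\cup\{(u,v)\},\qquad u,v\in M_E,\quad u\not\sim_E v,$$

that have at least one solution.

CLAIM A: The tree is finite.

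PROOF OF THE CLAIM A. Every node has finitely many children. If $E'$ is a child of $E$, then $Sol(E')\subsetneq Sol(E)$ by the definition of $\sim_E$. Suppose that $E^{(0)},E^{(1)},\dots$ is an infinite branch. By Theorem 2.1, its union has the same solutions as some $E^{(k)}$. Hence $Sol(E^{(k)})=Sol(E^{(k+1)})$, a contradiction. The claim follows from König's lemma.

Let $E_1,\dots,E_s$ be the nodes $E$ with $P_E=\emptyset$. Let $W$ be the union, over all nodes $E$, of the $\sim_E$-classes that meet $M_E$. By the claim A, $W$ is finite.

If $h\in Sol(E)$, then each $h^{-1}(z)$ is a union of $\sim_E$-classes. Therefore

$$h(F)(z)=\sum_{C\subseteq h^{-1}(z)}F[C]. \tag{1}$$

In particular, $h(F)=0$ whenever $h$ solves one of $E_1,\dots,E_s$.

CLAIM B: Assume that $h$ solves a node $E$ but none of its children, and that $P_E\ne\emptyset$. Then $h(F)\ne0$, and (ii) holds for $h$.

PROOF OF THE CLAIM B. Put $l=\min\{|h(w)|\mid w\in P_E\}$. By (1), $h(F)$ vanishes on all strings shorter than $l$.

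Every $w\in P_E$ with $|h(w)|=l$ belongs to $M_E$. Indeed, $h$ is nonerasing, so a string with a strictly smaller Parikh vector has a strictly shorter image. If two such strings $u,v$ have the same image, then $u\sim_E v$. Otherwise $E\cup\{(u,v)\}$ would be a child of $E$ solved by $h$.

Consequently, for $|z|=l$ the sum (1) has at most one nonzero term, and for some such $z$ it has exactly one. Thus $h(F)\ne0$, and $l$ is the least length on which it does not vanish. If $|z|=l$ and $h(F)(z)\ne0$, then $h(F)(z)=F[C]$ for a class $C\subseteq h^{-1}(z)$ that meets $M_E$. We have $C\subseteq W$, and some $w\in C$ satisfies $F(w)\cdot F[C]>0$. This proves the claim.

Now let $h$ be arbitrary. It solves the root, so by the claim A it solves some node $E$ and none of the children of $E$. If $P_E=\emptyset$, then $E$ is one of $E_1,\dots,E_s$ and $h(F)=0$. Otherwise the claim B applies. This gives both (i) and (ii). □

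For example, let $F$ have the value $1$ on the strings $x^ky$ and $-1$ on the strings $yz^k$ for $k\ge1$, and the value $0$ elsewhere. Then $h(F)=0$ if and only if $h(xy)=h(yz)$.

COROLLARY 2.4. *Let $F$ and $G$ be series with nonnegative values over $Y$ and $Z$, respectively. Then there is a finite set $W\subseteq\{w\mid F(w)>0\}$ with the following property. Let $h:Y^+\to\Delta^+$ and $g:Z^+\to\Delta^+$ be morphisms, and let $z$ be a shortest string on which $h(F)$ and $g(G)$ differ. If $h(F)(z)>g(G)(z)$, then $z\in h(W)$.*

PROOF. Rename the letters so that $Y$ and $Z$ are disjoint, and extend both series by zero to $(Y\cup Z)^+$. The morphism that agrees with $h$ on $Y$ and with $g$ on $Z$ sends $F-G$ to $h(F)-g(G)$. Apply Theorem 2.3 (ii) to $F-G$, and keep those strings of the resulting finite set on which $F$ is positive. □

### 2.3. Finite Tell-tales of Morphic Images

Hereafter, $\Sigma$ is a fixed alphabet.

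DEFINITION 2.5 (ANGLUIN [2]). A finite set $T\subseteq L$ is a *finite tell-tale* (*ftt*, for short) of $L$ within a class $\mathcal L$ if no $L'\in\mathcal L$ satisfies $T\subseteq L'\subsetneq L$.

THEOREM 2.6. *Let $K_i\subseteq Y_i^+$ $(i=1,\dots,r)$ be arbitrary languages. Let $\mathcal L$ be the class of all languages $h(K_i)$, where $h:Y_i^+\to\Sigma^+$ is a morphism that is injective on $K_i$. Then there are finite sets $W_i\subseteq K_i$ such that $h(W_i)$ is an ftt of $h(K_i)$ within $\mathcal L$ for every $i$ and every such $h$.*

PROOF. Let $W_i$ be the union over $j$ of the sets given by Corollary 2.4 for $F=\chi_{K_i}$ and $G=\chi_{K_j}$. Suppose that $g(K_j)\subsetneq h(K_i)$, where $h$ is injective on $K_i$ and $g$ is injective on $K_j$. Then $h(F)$ and $g(G)$ are the characteristic functions of $h(K_i)$ and $g(K_j)$. Hence a shortest string in $h(K_i)\setminus g(K_j)$ belongs to $h(W_i)$, and $h(W_i)\not\subseteq g(K_j)$. □

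Note that the same set $W_i$ serves for all morphisms, however long the images of the letters are.

## 3. Plain Elementary Formal Systems

In this section, we represent the systems of bounded template size as morphic images of finitely many series. For EFS's in general, we refer to [3] and [17].

### 3.1. Derivations and Templates

The elements of $\Sigma$ are called constants. A *pattern* is a nonempty string of constants and variables. Every predicate symbol has a positive arity, and $p$ is a fixed unary one. The length of an atom or a tuple is the sum of the lengths of its arguments.

DEFINITION 3.1. A clause

$$q(\pi_1,\dots,\pi_k)\leftarrow q_1(\bar x_1),\dots,q_t(\bar x_t)\qquad(t\ge0),$$

where the $\pi_j$ are patterns and the $\bar x_i$ are tuples of variables, is *plain* if

(1) no variable occurs twice in the body,

(2) the head and the body contain the same variables, and

(3) in case $t=1$, the head contains a constant or contains some variable at least twice.

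A *plain EFS* is a finite set of plain clauses, called its axioms.

Plain EFS's are strongly length-bounded in the sense of [17], and are a form of the parallel multiple context-free grammars of Seki et al. [18]. A context-free production $A\to u_0B_1u_1\cdots B_tu_t$ that is neither empty nor a unit production corresponds to the plain clause

$$A(u_0x_1u_1\cdots x_tu_t)\leftarrow B_1(x_1),\dots,B_t(x_t).$$

We call a system of such clauses *context-free*.

A *$q$-tree* of $\Gamma$ is a finite ordered tree whose root is labelled by an axiom with head predicate $q$, and whose immediate subtrees are a $q_1$-tree, ..., a $q_t$-tree for the body predicates of that axiom. Its *yield* is the tuple obtained from $(\pi_1,\dots,\pi_k)$ by substituting the yield of the $i$-th subtree for $\bar x_i$. A *derivation tree* is a $p$-tree.

Let $N_\Gamma(z)$ be the number of derivation trees with yield $z$. The language of $\Gamma$ is $L(\Gamma)=\{z\mid N_\Gamma(z)>0\}$, in agreement with the usual semantics of EFS's. We say that $\Gamma$ is *unambiguous* if $N_\Gamma=\chi_{L(\Gamma)}$.

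DEFINITION 3.2. A *block* of $\Gamma$ is an occurrence of a maximal nonempty string of constants in a pattern of $\Gamma$. The *template* of $\Gamma$ is obtained by replacing every block by a new constant of its own. The *template size* of $\Gamma$ is the total length of all atoms in its template. We denote by $m(\Gamma)$ the greatest length of a block, or $1$ if there is no block.

Let $\mathcal P(n)$ be the set of plain EFS's of template size at most $n$, and put

$$\mathcal U(n)=\{L(\Gamma)\mid \Gamma\in\mathcal P(n)\text{ is unambiguous}\}.$$

A member of $\mathcal P(n)$ has at most $n$ axioms, blocks and variables, and its arities are at most $n$. We take the names of predicates, variables and new constants from fixed finite lists. Then $\mathcal P(n)$ has only finitely many templates. It is closed under deletion of axioms.

A context-free production with $t$ nonterminals on its right side contributes at most $3t+1$ to the template size. Thus a linear grammar with $r$ productions, none of them empty or unit, belongs to $\mathcal P(4r)$. As another example, for $u,v,w\in\Sigma^+$ the axioms

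$$q(u,v,w)\leftarrow,\qquad q(ux,vy,wz)\leftarrow q(x,y,z),$$
$$p(uvw)\leftarrow,\qquad p(uxvywz)\leftarrow q(x,y,z)$$

define $\{u^kv^kw^k\mid k\ge1\}$ unambiguously, with a template independent of $u,v,w$.

The union of the classes $\mathcal U(n)$ contains all unambiguous context-free subsets of $\Sigma^+$. By [7], this union is not inferable from positive data, so a bound on $n$ is needed.

LEMMA 3.3. *Let $\Gamma\in\mathcal P(n)$, and let $\Theta$ be its template.*

(i) *A tree whose yield has length $l$ has at most $2l-1$ nodes. In particular, $N_\Gamma$ is a series.*

(ii) *There are at most $(n+1)^k$ trees with at most $k$ nodes, and their yields have length at most $n^km(\Gamma)$.*

(iii) *In a derivation tree with yield $z$, every block of an axiom used, and every component of the yield of a subtree, is a substring of $z$.*

(iv) *$\Theta$ is plain, and $N_\Gamma=h(N_\Theta)$, where $h$ sends each new constant to the block it replaces.*

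PROOF. (i) We use induction on the tree. The assertion is clear for a leaf. Otherwise let $l_1,\dots,l_t$ be the lengths of the yields of the immediate subtrees. Then $l\ge l_1+\dots+l_t$, with strict inequality if $t=1$. In either case $1+\sum_i(2l_i-1)\le2l-1$.

(ii) A tree is determined by the list of its labels in preorder, which gives the first bound. A head consists of at most $n$ blocks and variable occurrences, so the second bound follows by induction on $k$.

(iii) This holds because every variable of a body occurs in the head.

(iv) Replacing blocks preserves the conditions of Definition 3.1. The trees of $\Theta$ correspond bijectively to those of $\Gamma$, and $h$ maps each yield to the corresponding yield. □

LEMMA 3.4. *For fixed $n$, the number $N_\Gamma(z)$ is computable in polynomial time from $\Gamma\in\mathcal P(n)$ and $z\in\Sigma^+$.*

PROOF. For each predicate $q$ and each tuple $\bar u$ of nonempty substrings of $z$, we count the $q$-trees with yield $\bar u$. This number is a sum over the axioms and the assignments of substrings of $z$ to their variables that turn the head into $q(\bar u)$. Each term is the product of the numbers for the body atoms. These atoms are strictly shorter than the head, so the numbers can be computed in order of length. There are polynomially many tuples and assignments. By Lemma 3.3 (i) and (ii), each number is at most $(n+1)^{2n|z|}$ and so has polynomially many digits. □

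### 3.2. The First Difference of Two Systems

The following theorem does not assume unambiguity.

THEOREM 3.5. *For every $n$ there is a positive integer $c(n)$ with the following property. Let $\Gamma,\Gamma'\in\mathcal P(n)$, and let $z$ be a shortest string on which $N_\Gamma$ and $N_{\Gamma'}$ differ. If $N_\Gamma(z)>N_{\Gamma'}(z)$, then $z$ is the yield of a derivation tree of $\Gamma$ with at most $c(n)$ nodes.*

PROOF. For each of the finitely many ordered pairs $(\Theta,\Theta')$ of templates, take the finite set given by Corollary 2.4 for $N_\Theta$ and $N_{\Theta'}$. Choose $c(n)$ at least twice the length of every string in these sets.

Let $\Theta$ and $\Theta'$ be the templates of $\Gamma$ and $\Gamma'$, and let $h$ be the morphism of Lemma 3.3 (iv) for $\Gamma$. Then $z=h(w)$ for some $w$ with $N_\Theta(w)>0$ and $2|w|\le c(n)$. By Lemma 3.3 (i), a derivation tree of $\Theta$ with yield $w$ has at most $c(n)$ nodes. The corresponding tree of $\Gamma$ has yield $z$. □

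COROLLARY 3.6. *Let $n$ be fixed, and let $\Gamma,\Gamma'$ range over $\mathcal P(n)$.*

(i) *If $N_\Gamma\ne N_{\Gamma'}$, then they differ on a string of length at most $n^{c(n)}\max\{m(\Gamma),m(\Gamma')\}$.*

(ii) *There is a linear time algorithm that decides whether $N_\Gamma=N_{\Gamma'}$. For unambiguous systems, it decides whether $L(\Gamma)=L(\Gamma')$.*

PROOF. The statement (i) follows from Theorem 3.5 and Lemma 3.3 (ii).

For (ii), consider each pair $(\Theta,\Theta')$ of templates, with their constants made disjoint. Store in a finite table the sets of equations given by Theorem 2.3 (i) for $N_\Theta-N_{\Theta'}$. The algorithm finds the templates of its input, and tests whether the blocks solve one of the stored sets. This takes boundedly many comparisons between concatenations of boundedly many blocks. □

We have proved only the existence of $c(n)$ and of the table. By (i), a recursive upper bound on $c(n)$ would decide equivalence for all unambiguous context-free grammars.

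## 4. Inductive Inference of Unambiguous Systems

The machines in this section produce hypotheses from $\mathcal P(n)$, and they never test a system for unambiguity. We order strings by length and then lexicographically. We order $\mathcal P(n)$ in the same way, using the written forms of the systems.

### 4.1. Inductive Inference from Positive Data

A machine *infers* a nonempty language $L$ *from positive data* if, on every enumeration of $L$, its hypotheses converge to one system defining $L$. For $\mathcal U(n)$, the existence of such a machine already follows from Shinohara [19]. Our concern is the amount of data, measured as in [9].

DEFINITION 4.1. Let $A$ be an algorithm that maps finite sets of strings to systems. A finite nonempty set $T\subseteq L$ is a *characteristic sample* of $L$ for $A$ if $L(A(S))=L$ for every finite $S$ with $T\subseteq S\subseteq L$.

If all nonempty languages of a class have characteristic samples for $A$, then these samples are ftt's. Indeed, if $T\subseteq L'\subsetneq L$ and $T'$ is a characteristic sample of $L'$, then $A(T\cup T')$ would have to define both $L$ and $L'$.

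Let $S$ be a finite nonempty set of strings, and let $\|S\|$ be its total length. The algorithm $A_n$ works as follows.

*Step 1.* List all $\Gamma\in\mathcal P(n)$ such that $S\subseteq L(\Gamma)$ and every block of $\Gamma$ is a substring of a string in $S$. Call them *candidates*. If there is none, return the empty system.

*Step 2.* Put $t=\lceil\log_2\#S\rceil$. Let $z_1<\dots<z_r$ be all the strings that are yields of derivation trees of candidates with at most $t$ nodes.

*Step 3.* For each candidate $\Gamma$, form the vector

$$V(\Gamma)=\bigl(N_\Gamma(z_1),\dots,N_\Gamma(z_r),\nu(\Gamma)\bigr),$$

where $\nu(\Gamma)\in\{0,1,\dots,\infty\}$ is the total number of derivation trees of $\Gamma$. Return the first candidate whose vector is lexicographically least.

The enumeration in Step 1 follows the idea of Miyano et al. [14]. Note that $A_n$ is obtained effectively from $n$.

THEOREM 4.2. *For every $n$, the algorithm $A_n$ runs in time polynomial in $\|S\|$. Moreover, there is a number $k(n)$ such that for every unambiguous $\Gamma\in\mathcal P(n)$ with $L=L(\Gamma)\ne\emptyset$, some set $T\subseteq L$ satisfies the following:*

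(i) *$T$ consists of at most $k(n)$ strings, each of length at most $k(n)\,m(\Gamma)$.*

(ii) *For every finite $S$ with $T\subseteq S\subseteq L$, the system $A_n(S)$ is unambiguous and defines $L$.*

(iii) *$T$ is an ftt of $L$ within $\mathcal U(n)$.*

*The machine that applies $A_n$ to the examples read so far infers every nonempty language of $\mathcal U(n)$ from positive data.*

PROOF. There are finitely many templates, and at most $\|S\|^{2n}$ choices of blocks for each. By Lemma 3.4, Step 1 takes polynomial time. By Lemma 3.3 (ii), each candidate contributes to Step 2 at most $(n+1)^t$ strings, of length at most $n^t\|S\|$. Both numbers are polynomial in $\|S\|$. The number $\nu(\Gamma)$ depends only on the template, and is computed from it as for a context-free grammar. Hence Step 3 also takes polynomial time, again by Lemma 3.4.

Let $c=c(n)$. Since there are finitely many templates, we can choose $d\ge c$ so that each of them satisfies the following conditions:

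(a) Every axiom that occurs in a derivation tree occurs in one with at most $d$ nodes.

(b) Either all derivation trees have at most $d$ nodes, or at least $2^c$ of them do.

Let $T$ be the set of yields of the derivation trees of $\Gamma$ with at most $d$ nodes. It is nonempty by (a). By Lemma 3.3 (ii), the statement (i) holds with $k(n)=(n+1)^d$.

Let $T\subseteq S\subseteq L$. We may delete the axioms of $\Gamma$ that occur in no derivation tree. Then $\Gamma$ is a candidate, by (a) and Lemma 3.3 (iii).

CLAIM: If $\Gamma'$ is a candidate and $N_{\Gamma'}\ne\chi_L$, then $V(\Gamma)<V(\Gamma')$.

PROOF OF THE CLAIM. Assume first that $T=L$. Then $S=L$, so $N_{\Gamma'}\ge\chi_L=N_\Gamma$ everywhere, with strict inequality somewhere. Hence no entry of $V(\Gamma')$ is smaller than the corresponding entry of $V(\Gamma)$. Since $L$ is finite, $\nu(\Gamma')>\#L=\nu(\Gamma)$, and the claim follows.

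Assume next that $T\ne L$. By (b) and the unambiguity of $\Gamma$, we have $\#S\ge\#T\ge2^c$, so $t\ge c$. Let $z$ be the first string on which $N_\Gamma$ and $N_{\Gamma'}$ differ.

Suppose that $N_\Gamma(z)>N_{\Gamma'}(z)$. Since $\Gamma$ is unambiguous, $N_{\Gamma'}(z)=0$. But Theorem 3.5 gives $z\in T\subseteq S\subseteq L(\Gamma')$, a contradiction.

Therefore $N_{\Gamma'}(z)>N_\Gamma(z)$. By Theorem 3.5 with the two systems exchanged, $z$ is the yield of a derivation tree of $\Gamma'$ with at most $c\le t$ nodes. Thus $z=z_i$ for some $i$. The two vectors agree before the $i$-th entry, and $V(\Gamma)$ is smaller at that entry. This proves the claim.

All candidates $\Gamma'$ with $N_{\Gamma'}=\chi_L$ have the same vector. By the claim, $A_n(S)$ is the first of them. This proves (ii), and (iii) follows from the remark after Definition 4.1.

Finally, every enumeration of $L$ eventually includes $T$. From then on, the set of candidates with $N_{\Gamma'}=\chi_L$ can only grow. Its first element therefore changes only finitely often, and the machine converges. □

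### 4.2. Inductive Refutable Inference from Complete Data

A *complete presentation* of $L$ lists all strings of $\Sigma^+$, each marked according to whether it belongs to $L$. Following Mukouchi&Arikawa [15], a machine *refutably infers* a class from complete data if, on every complete presentation of any language $L$, it converges to a system for $L$ when $L$ is in the class, and otherwise eventually stops and refutes the class.

THEOREM 4.3. *For every $n$, there is a machine with hypotheses in $\mathcal P(n)$ and polynomial update time that refutably infers $\mathcal U(n)$ from complete data. Moreover, for every $n'\ge n$ there is a number $e$ with the following property. If the target is $L(\Gamma_*)\notin\mathcal U(n)$ for an unambiguous $\Gamma_*\in\mathcal P(n')$, then the machine refutes the class at the latest when it has read all strings of length at most $e\,m(\Gamma_*)$.*

PROOF. Let $S$ and $S^-$ be the sets of positive and negative examples read so far. Call $\Gamma\in\mathcal P(n)$ *exact* if its blocks are substrings of strings in $S$, and $N_\Gamma$ equals $1$ on $S$ and $0$ on $S^-$. The machine outputs the first exact system, and refutes the class if there is none. As in Step 1 above, this takes polynomial time. Let $L$ be the target.

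Assume that $L\in\mathcal U(n)$, and take an unambiguous system in $\mathcal P(n)$ for it. Delete the axioms having a block that is not a substring of any string in $S$. The result is exact by Lemma 3.3 (iii), so the machine never refutes. Consider the first $\Gamma\in\mathcal P(n)$ such that $N_\Gamma=\chi_L$ and all blocks of $\Gamma$ are substrings of strings in $L$. It is exact from some stage on, while each of its finitely many predecessors is exact at only finitely many stages. Hence the machine converges to it.

Assume conversely that the machine never refutes, and let $\Gamma_j$ be its output at stage $j$. Pass to a subsequence in which the template is fixed, and each block either is fixed or has length tending to infinity. Let $\Gamma$ consist of the axioms all of whose blocks are fixed. For every $z$, Lemma 3.3 (iii) gives

$$N_\Gamma(z)=N_{\Gamma_j}(z)=\chi_L(z)$$

for all large $j$ in the subsequence. Hence $L\in\mathcal U(n)$.

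For the last assertion, put $b=(n')^{c(n')}$, $e=b^{n+1}$ and $m=m(\Gamma_*)$. Suppose that some $\Gamma$ is exact after all strings of length at most $em$ have been read. It has at most $n$ blocks. So for some $i\in\{0,\dots,n\}$, no block has a length in the interval $(b^im,\ b^{i+1}m]$.

Let $\Gamma'$ be obtained by deleting the axioms having a block longer than $b^{i+1}m$. Then $m(\Gamma')\le b^im$, and $N_{\Gamma'}=N_\Gamma=N_{\Gamma_*}$ on all strings of length at most $b^{i+1}m$. By Corollary 3.6 (i), applied to $\mathcal P(n')$, we have $N_{\Gamma'}=N_{\Gamma_*}$. This contradicts $L(\Gamma_*)\notin\mathcal U(n)$. □

### 4.3. Necessity of the Assumptions

In this subsection, $\Sigma$ has at least two letters. We first show that unambiguity cannot be weakened to ambiguity two, even for context-free systems.

THEOREM 4.4. *Let $\mathcal A(n)$ be the class of languages defined by context-free systems $\Gamma\in\mathcal P(n)$ with $N_\Gamma\le2$. For all sufficiently large $n$, there is no recursive function $f$ such that, for every such $\Gamma$, the language $L(\Gamma)$ has an ftt within $\mathcal A(n)$ whose strings have length at most $f(m(\Gamma))$.*

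PROOF. There are disjoint alphabets $B,C$ and morphisms $g,h:B^+\to C^+$ such that

$$H=\{u\in C^+\mid u\,g(w)=h(w)\text{ for some }w\in B^+\}$$

is not recursive. To obtain them, apply the standard reduction to the modified Post correspondence problem [10, §8.5] to one fixed Turing machine with a nonrecursive language. Only the initial pair depends on the input, and that pair is needed only once.

We first work over $\Delta=B\cup C\cup\{\diamond\}$, where $\diamond$ is a new letter. Put

$$D=\{h(w)\diamond w^R\mid w\in B^+\},$$

where $w^R$ is the reversal of $w$. The reversal of $D$ is a deterministic context-free language. Its complement is then deterministic too, and hence unambiguous. It follows that $\Delta^+\setminus D$ is defined by an unambiguous context-free system $\Gamma_0$. We may assume that $p$ occurs in no body of $\Gamma_0$.

For $u\in C^+$, let $\Gamma_u$ be obtained from $\Gamma_0$ by adding the following axioms, where $q$ is new:

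$$p(ux)\leftarrow q(x),\qquad q(g(a)\diamond a)\leftarrow,\qquad q(g(a)\,x\,a)\leftarrow q(x)\qquad(a\in B).$$

These axioms define $K_u=\{u\,g(w)\diamond w^R\mid w\in B^+\}$ unambiguously. Thus $N_{\Gamma_u}\le2$, the template size of $\Gamma_u$ is a number $n_0$ independent of $u$, and

$$L(\Gamma_0)\subsetneq L(\Gamma_u)\iff K_u\cap D\ne\emptyset\iff u\in H.$$

Coding the letters of $\Delta$ by distinct strings of equal length over $\Sigma$ preserves these properties.

Suppose that $f$ exists for some $n\ge n_0$. If $u\in H$, then every ftt of $L(\Gamma_u)$ contains a string outside $L(\Gamma_0)$. Hence $u\in H$ if and only if $L(\Gamma_u)\setminus L(\Gamma_0)$ contains a string of length at most $f(m(\Gamma_u))$. This decides $H$, a contradiction. □

The same construction shows why the usual elasticity argument cannot give Theorem 4.2. Finite elasticity provides a finite $T\subseteq L$ such that every language of the class containing $T$ contains all of $L$. The languages $K_u$ and $L(\Gamma_0)$ both belong to $\mathcal U(n_0)$, and $K_u\subseteq L(\Gamma_0)$ holds exactly when $u\notin H$. So sets with this stronger property have no recursive length bound even within $\mathcal U(n_0)$, although tell-tales have linear length there.

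Next we show that template size cannot be replaced by the number of axioms.

THEOREM 4.5. *Let $a,b\in\Sigma$ be distinct, and let $\mathcal B$ be the class of languages defined by unambiguous context-free systems with at most four axioms. For $k\ge3$, the language $\{a,b\}^k$ belongs to $\mathcal B$, and each of its ftt's within $\mathcal B$ has at least $\log_2k$ elements.*

PROOF. The language is defined unambiguously by

$$p(x_1\cdots x_k)\leftarrow q(x_1),\dots,q(x_k),\qquad q(a)\leftarrow,\qquad q(b)\leftarrow.$$

Let $T\subseteq\{a,b\}^k$ and $2^{\#T}<k$. By the pigeonhole principle, there are positions $i<j$ such that every string of $T$ has the same letter at $i$ as at $j$. Replace the first axiom by two axioms, obtained by putting $x_i=x_j=a$ and $x_i=x_j=b$, respectively, and omitting the two corresponding body atoms. The new system is unambiguous and has four axioms. Its language contains $T$ and is a proper subset of $\{a,b\}^k$. Hence $T$ is not an ftt. □
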